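# Stabilizing Policy Iteration for Discrete-Time Nonlinear Systems via Damping Coefficients: Finite Termination and Sharp Iteration Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Dong showed that policy iteration for a discrete-time linear system can start without a stabilizing gain if the system is damped and the damping is then removed step by step. They did not bound the number of steps, and they left the nonlinear case open. We extend their theorem to nonlinear difference inclusions, with no continuity assumption. Suppose that the stage cost dominates a size function $\sigma$, and let $\kappa$ be the least constant such that the optimal cost satisfies $V^*\le\kappa\sigma$.

For a scalar damping coefficient and an initial policy of at most exponential growth, a logistic update reaches a globally exponentially stabilizing policy if and only if $\kappa<\infty$. It takes $O(\kappa\log(\kappa/\gamma_0))$ iterations when the initial coefficient is $\gamma_0\le1/4$ and the initial damped cost is at most a fixed multiple of $V^*$. No nondecreasing scalar schedule has a better worst-case order, and the constant-fraction update used for linear systems can stall forever.

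A state-dependent coefficient removes the growth assumption. With a large enough penalty parameter it needs at most $\lfloor\kappa\rfloor$ iterations, whereas value iteration from zero can need more than $(\kappa-1)\ln\kappa$. All counts refer to iterations on functions of the state, and the lower bounds use homogeneous systems with discrete inputs.

## I. Introduction

### A. Background

Policy iteration (PI) alternates between computing the cost of a feedback law and improving that law by a one-step minimization. For an undiscounted problem, the standard theory requires the first law to be stabilizing. This is so for linear systems [2] and for nonlinear ones [3], [4].

Li and Dong [1] remove this requirement for discrete-time linear systems. They multiply the system by a damping coefficient $\gamma_j$, perform one PI step, and increase the coefficient. Their main theorem gives a range of increases for which $\rho(A-BK_j)<1/\gamma_j$ at every step. The gain is therefore stabilizing once $\gamma_j\ge1$. They also implement the iteration from one batch of data.

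### B. Motivation

Two questions remain. First, positive increases need not bring $\gamma_j$ to one, since they may be summable. The permitted increase shrinks when the cost of the current policy grows, and each increase raises that cost. A termination proof must show that one improvement step compensates for this growth.

Second, the analysis in [1] rests on Lyapunov matrix equations, and nonlinear systems are named there as future work. It is unclear whether the same update works for them and how many iterations are needed.

### C. Related Work

Lamperski [5] computes stabilizing gains by PI with a varying discount factor. Homotopy methods for continuous-time linear and nonlinear systems appear in [6], [7]. The closest work to [1] is the scaling method of Pang *et al.* [8], which also treats linear systems and allows any increase in an interval. Perdomo *et al.* [9] and Zhao *et al.* [10] bound the number of discount updates for linear systems, with an inner policy-gradient loop at each discount factor. The method of [9] also stabilizes smooth nonlinear systems locally. Recent work treats stochastic linear systems [11], finite-horizon initialization [12], and certified switching from value iteration (VI) to PI [13], all in the linear-quadratic setting.

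For general discrete-time nonlinear systems, de Brusse *et al.* [14] study PI with a fixed discount factor. The factor must be small enough for the initial cost to be finite and large enough for the optimal policy to stabilize. These conditions can conflict for an unstable plant.

One can instead run VI until its greedy policy is stabilizing, as in hybrid iteration [15]. Under a bound $V^*\le\kappa\sigma$, VI is analyzed in [16]–[18], and the required horizon has order $\kappa\ln\kappa$. A horizon linear in $\kappa$ is known when many inputs are applied between optimizations [18]. Variable-horizon predictive control [19] uses a related contraction idea.

Our proofs borrow three ideas. The Lyapunov argument for one increase follows [1], [10]. Inequality (7) below is the relaxation argument of Lincoln and Rantzer [16]. Allowing a policy to terminate at a finite penalty is a standard device in shortest-path problems; see, for example, [20].

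### D. Contribution

The following results hold under Assumption 1 below.

1. The theorem of [1] is extended to nonlinear, constrained and uncertain systems, with inexact minimization (Theorem 1).
2. From a policy of at most exponential growth, a logistic update of the damping coefficient terminates exactly when a stabilizing policy exists. The iteration bound is explicit and does not involve the dimension (Theorem 2). A second update attains the best possible decay rate in the limit (Theorem 3).
3. The order of this iteration bound is optimal among nondecreasing scalar schedules (Theorem 5). Always taking at least a fixed fraction of the permitted increase can fail (Theorem 6).
4. A state-dependent coefficient needs no initial policy. With a large enough parameter, it gives a stationary stabilizing feedback within $\lfloor\kappa\rfloor$ iterations (Theorem 4). This saves a factor of order $\ln\kappa$ over VI. It is within one iteration of optimal for the local schemes defined in Section VI (Theorem 7).

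To our knowledge, these are the first global termination results with matching bounds for damping PI on discrete-time nonlinear systems.

### E. Organization

Section II states the problem. Sections III and IV treat scalar and state-dependent damping. Section V gives the data-based form, Section VI gives examples and lower bounds, and Section VII concludes. Two longer constructions are in the appendices.

### F. Notation

Value functions take values in $[0,\infty]$, and inequalities between them are pointwise. The square of a scalar damping coefficient $\gamma>0$ is written $s=\gamma^2$. For a matrix, $\rho$ is the spectral radius and $\dagger$ is the pseudoinverse.

## II. Formulation and Preliminaries

### A. System and Problem Description

Let $\mathcal X$ be a set containing a distinguished point $0$ and at least one other point. Consider

$$x(k+1)\in F(x(k),u(k))\subseteq\mathcal X,\qquad u(k)\in\mathcal U(x(k)),\tag{1}$$

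with a finite stage cost $\ell(x,u)$ and a size function $\sigma:\mathcal X\to[0,\infty)$. An ordinary nonlinear system has $F=\{f\}$. A typical size function is $\sigma(x)=|x|^2$.

**Assumption 1.** The sets $\mathcal U(x)$ and $F(x,u)$ are nonempty, with $\mathcal U(0)=\{0\}$ and $F(0,0)=\{0\}$. The function $\sigma$ vanishes exactly at $0$. Moreover, $\ell(0,0)=0$ and $\ell(x,u)\ge\sigma(x)$.

This assumption is in force throughout. Put $\|V\|=\sup_{x\ne0}V(x)/\sigma(x)$. A policy is a map with $\pi(x)\in\mathcal U(x)$. Write $\ell_\pi(x)=\ell(x,\pi(x))$ and define the damped cost

$$V_s^\pi(x)=\sup\sum_{k\ge0}s^k\ell_\pi(x(k)),\tag{2}$$

where the supremum is over closed-loop trajectories from $x$. The subscript $s$ is omitted when $s=1$.

The growth rate $\rho(\pi)$ is the infimum of all $r>0$ for which there is a constant $C$ such that

$$\ell_\pi(x(k))\le Cr^{2k}\sigma(x(0))$$

on every closed-loop trajectory. We call $\pi$ *stabilizing* if $\rho(\pi)<1$. Thus stability is global and exponential, and it holds for every selection from $F$. For a linear system with a linear policy and quadratic $\ell$ and $\sigma$, we have $\rho(\pi)=\rho(A-BK)$.

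*Objective:* Starting without a stabilizing policy, find one in a bounded number of PI steps and then approach the optimal cost.

### B. Discrete-Time Policy Iteration

For $x(k+1)=Ax(k)+Bu(k)$ and $\ell=x^TQx+u^TRu$ with $Q,R>0$, the iteration of [1] is

$$\begin{aligned}
P_j&=Q+K_j^TRK_j+s_j(A-BK_j)^TP_j(A-BK_j),\\
K_{j+1}&=s_j(R+s_jB^TP_jB)^{-1}B^TP_jA.
\end{aligned}\tag{3}$$

It starts from $K_0=0$ and $\gamma_0\rho(A)<1$. By [1, Theorems 1 and 2], the bound $\rho(A-BK_j)<1/\gamma_j$ is preserved if

$$1<\frac{s_{j+1}}{s_j}<1+\frac{\lambda_{\min}(Q+K_{j+1}^TRK_{j+1})}{\lambda_{\max}(P_j-Q-K_{j+1}^TRK_{j+1})}.\tag{4}$$

Two lemmas replace the matrix arguments for system (1).

**Lemma 1.** Let $V=V_s^\pi$.

1) We have $V(x)=\ell_\pi(x)+s\sup_{y\in F(x,\pi(x))}V(y)$. If $W\ge0$ satisfies $\ell_\pi(x)+sW(y)\le W(x)$ for all $x$ and all $y\in F(x,\pi(x))$, then $V\le W$.

2) We have $\|V\|<\infty$ if and only if $\rho(\pi)<1/\gamma$.

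*Proof.* Separating the first term of (2) gives the equation. Summing the inequality for $W$ along a trajectory gives the comparison.

If $\|V\|=p<\infty$, then $sV(y)\le V(x)-\sigma(x)\le(1-1/p)V(x)$ for each successor $y$. Hence

$$\ell_\pi(x(k))\le V(x(k))\le p\left(\frac{1-1/p}{s}\right)^k\sigma(x(0)),$$

so $\rho(\pi)<1/\gamma$. The converse follows by summing a geometric series. $\Box$

Define the Bellman operator and the optimal cost by

$$(T_sV)(x)=\inf_{u\in\mathcal U(x)}\Big[\ell(x,u)+s\sup_{y\in F(x,u)}V(y)\Big],\qquad V_s^*=\lim_{k\to\infty}T_s^k0.\tag{5}$$

The operator is monotone, so the limit is increasing and $V_s^*\ge\sigma$. By induction on $k$, the worst-case $k$-step cost of any causal controller is at least $T_s^k0$. In particular, $V_s^*\le V_s^\pi$ for every $\pi$. Set

$$\kappa=\|V^*\|\in[1,\infty].\tag{6}$$

By Lemma 1, a stabilizing policy can exist only if $\kappa<\infty$.

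**Lemma 2.** For $J\ge0$ and $C\ge1$,

$$T_s(CJ)+(C-1)\sigma\le C\,T_sJ.\tag{7}$$

If $\|V_s^*\|<\infty$, then $T_sV_s^*=V_s^*$.

*Proof.* Inequality (7) follows from $\ell+(C-1)\sigma\le C\ell$.

Put $J_k=T_s^k0$ and $p=\|V_s^*\|$. Monotonicity gives $V_s^*\le T_sV_s^*$. If $V_s^*\le(1+e)J_k$ with $e\ge0$, then (7) and $J_{k+1}\le p\sigma$ give

$$V_s^*\le T_sV_s^*\le\big(1+e(1-1/p)\big)J_{k+1}.$$

Start from $V_s^*\le p\sigma\le pJ_1$ and let $k\to\infty$. $\Box$

## III. Policy Iteration with a Scalar Damping Coefficient

### A. One Increase of the Coefficient

Given $\pi_j$ and $s_j$, evaluate

$$V_j=V_{s_j}^{\pi_j},\qquad p_j=\|V_j\|,\qquad \mathcal Q_j(x,u)=\ell(x,u)+s_j\sup_{y\in F(x,u)}V_j(y).\tag{8}$$

Then choose any policy satisfying

$$\mathcal Q_j(x,\pi_{j+1}(x))\le(T_{s_j}V_j)(x)+\varepsilon_j\sigma(x).\tag{9}$$

Such a policy always exists when $\varepsilon_j>0$. We allow $\varepsilon_j=0$ when the infimum is attained. In the linear-quadratic case, exact minimization gives (3).

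**Theorem 1.** Let $p_j<\infty$ and $s_{j+1}=(1+\tau_j)s_j$ with $\tau_j\ge0$. Suppose that

$$a_j:=\varepsilon_j+\tau_j(p_j-1+\varepsilon_j)<1.$$

Then

$$V_{j+1}\le\frac{T_{s_j}V_j}{1-a_j}\le\frac{V_j}{1-a_j},\qquad \rho(\pi_{j+1})<\frac1{\gamma_{j+1}}.\tag{10}$$

*Proof.* Put $W=T_{s_j}V_j$. Since $V_j(x)=\mathcal Q_j(x,\pi_j(x))$, we have $W\le V_j$. Fix $x$ and $y\in F(x,\pi_{j+1}(x))$, and write $\ell=\ell_{\pi_{j+1}}(x)$. By (9),

$$s_jW(y)\le s_jV_j(y)\le W(x)-(1-\varepsilon_j)\ell.$$

Multiply by $1+\tau_j$ and use $W(x)\le p_j\sigma(x)\le p_j\ell$. This gives

$$s_{j+1}W(y)\le W(x)-(1-\varepsilon_j)\ell+\tau_j(p_j-1+\varepsilon_j)\ell=W(x)-(1-a_j)\ell.$$

Both conclusions follow from Lemma 1, with the comparison function $W/(1-a_j)$. $\Box$

**Remark 1.** For $\varepsilon_j=0$, the condition is $\tau_j(p_j-1)<1$. This is the counterpart of (4), and $a_j$ is the fraction of the permitted increase that is used. The useful part of (10) is the bound by $T_{s_j}V_j$. When $V_j$ is bounded by a large multiple of $V^*$, the operator $T_{s_j}$ reduces that multiple by the factor $s_j$. We can therefore afford a fraction proportional to $1-s_j$.

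### B. The Overall Algorithm

**Algorithm 1: Scalar damping.** Choose an accuracy $\eta\in[0,1]$ and a policy with $\rho(\pi_0)<\infty$.

- **Phase 1.** Decrease $\gamma_0\in(0,1)$ until $p_0<\infty$.
- **Phase 2.** For $j=0,1,\ldots$, perform (8)–(9) with $\varepsilon_j=(1-s_j)/4$. If $(1-s_j)p_j\le1/4$, set $N=j$ and $s_{N+1}=1$, and end this phase. Otherwise set

$$s_{j+1}=s_j+\frac{s_j(1-s_j)}{4p_j}.\tag{11}$$

- **Phase 3.** Continue (8)–(9) with $s_j=1$ and $\varepsilon_j=\eta/(2p_j)$.

The algorithm does not use $\kappa$. We first analyze its last phase.

**Lemma 3.** Suppose that $\kappa<\infty$ and Phase 3 starts from a policy of cost at most $(1+e)V^*$. All its policies are stabilizing. After $i$ steps, the cost is at most

$$\Big(1+\eta+e\big(1-\tfrac1{2\kappa}\big)^i\Big)V^*.$$

*Proof.* Here $p_j\ge\kappa$, so $\varepsilon_j\le\eta/(2\kappa)$. Apply Theorem 1 with $\tau_j=0$, and then Lemma 2. One step replaces $e$ by at most

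$$\frac{e(1-1/\kappa)+\eta/(2\kappa)}{1-\eta/(2\kappa)}\le qe+(1-q)\eta,\qquad q=\frac{2\kappa-2}{2\kappa-1}\le1-\frac1{2\kappa}.$$

Iterating proves the bound, and (10) gives stability. $\Box$

**Theorem 2.** In Algorithm 1, let $c\ge2$ satisfy $V_0\le cV^*$. One may always take $c=\max\{2,p_0\}$.

1) For every $j$, we have $\rho(\pi_j)<1/\gamma_j$. In particular, every $\pi_j$ with $j>N$ is stabilizing.

2) Phase 2 ends if and only if $\kappa<\infty$. In that case $V_j\le cV^*$ for $j\le N$, and

$$N\le\Big\lceil5c\kappa\ln\frac{4c\kappa}{\gamma_0^2}\Big\rceil.\tag{12}$$

3) If $\kappa<\infty$, then for every $i\ge0$,

$$V^*\le V_{N+1+i}\le\Big(1+\eta+(2c-1)\big(1-\tfrac1{2\kappa}\big)^i\Big)V^*.$$

*Proof.* Since $p_j\ge1$, update (11) keeps $s_j<1$. Whenever it is used,

$$a_j\le\varepsilon_j+\tau_jp_j=\frac{1-s_j}{2}.\tag{13}$$

At $j=N$ we have $s_N\ge3/4$, and therefore

$$a_N\le\frac1{16}+\frac{(1-s_N)p_N}{s_N}\le\frac1{16}+\frac13<\frac12.$$

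In Phase 3, $a_j\le1/2$. Statement 1) now follows from Lemma 1 and Theorem 1 by induction. It also shows that termination implies $\kappa<\infty$.

Conversely, let $\kappa<\infty$. Suppose that $V_j\le cV^*$ and that (11) is used. Since $TV^*=V^*$ and $c\ge2$,

$$T_{s_j}V_j\le T_{s_j}(cV^*)\le\max\{1,cs_j\}\,TV^*\le c\,\frac{1+s_j}{2}\,V^*.$$

By (13), $1-a_j\ge(1+s_j)/2$. Thus (10) gives $V_{j+1}\le cV^*$. Consequently $p_j\le c\kappa$ throughout Phase 2.

Put $\theta_j=s_j/(1-s_j)$. From (11),

$$\frac{\theta_{j+1}}{\theta_j}=1+\frac1{4p_j-s_j}\ge1+\frac1{4c\kappa}\ge\exp\Big(\frac1{5c\kappa}\Big).$$

The stopping test holds once $\theta_j\ge4c\kappa$. Since $\theta_0\ge\gamma_0^2$, this proves (12).

Finally, $V_{N+1}\le2V_N\le2cV^*$, so Lemma 3 gives statement 3). $\Box$

**Remark 2.** In the linear-quadratic case, take $\sigma(x)=\lambda_{\min}(Q)|x|^2$ and minimize exactly. Then $\kappa=\lambda_{\max}(P^*)/\lambda_{\min}(Q)$, where $P^*$ is the stabilizing Riccati solution. The quotient on the right of (4) is at least $1/(p_j-1)$, so every increase in Phase 2 satisfies (4). Hence (12) bounds the iteration of [1] itself under schedule (11). For $K_0=0$, one can take $c=2$ as soon as $\gamma_0$ is small enough that $P_0\le2Q$.

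**Remark 3.** Condition (9) holds if $\pi_{j+1}$ minimizes an approximation of $\mathcal Q_j$ whose error is at most $\varepsilon_j\sigma(x)/2$ for all inputs. Before the last step of Phase 2, $\varepsilon_j>1/(16c\kappa)$.

### C. The Best Decay Rate

The coefficient can also be increased past one. Let $\rho^*=\inf_\pi\rho(\pi)$. The next result does not assume stabilizability.

**Theorem 3.** Let $p_0<\infty$. Run (8)–(9) with $\varepsilon_j=1/(4p_j)$ and $\tau_j=1/(4p_j^2)$. Then $\rho^*\le\rho(\pi_j)<1/\gamma_j$ for all $j$, and $1/\gamma_j\to\rho^*$.

*Proof.* We have $a_j\le1/(2p_j)$, so Theorem 1 gives the inequalities.

Put $c=\max\{2,p_0\}$, so that $V_0\le cV_{s_0}^*$. Suppose that $V_j\le cV_{s_j}^*$. Since $V_{s_j}^*\le V_j\le p_j\sigma$, Lemma 2 gives

$$T_{s_j}V_j\le cV_{s_j}^*-(c-1)\sigma\le c\Big(1-\frac1{2p_j}\Big)V_{s_j}^*.$$

By (10), $V_{j+1}\le cV_{s_j}^*\le cV_{s_{j+1}}^*$.

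Suppose that $\gamma_j$ had a finite limit $\gamma$ with $\rho^*<1/\gamma$. Lemma 1 would give $\|V_{\gamma^2}^*\|<\infty$. Then $p_j$ would be bounded and $\tau_j$ would be bounded away from zero, contradicting the finite limit. $\Box$

## IV. Policy Iteration with a State-Dependent Damping Coefficient

A scalar coefficient must advance at the pace of the worst state, and it cannot offset growth that is faster than exponential. We therefore let the coefficient depend on the state.

At step $j$, the coefficient is zero on a set $D_j$ and one elsewhere. From $D_j$, the artificial system goes to the origin and pays $M_j\sigma(x)$. Let $V_j$ be its worst-case cost under $\pi_j$. Then

$$V_j(x)=\begin{cases}M_j\sigma(x),&x\in D_j,\\[2pt] \ell_{\pi_j}(x)+\sup_{y\in F(x,\pi_j(x))}V_j(y),&x\notin D_j.\end{cases}\tag{14}$$

Lemma 1 applies to this artificial system. The penalty $M_j$ will grow linearly, at a slope that one improvement step can absorb.

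**Algorithm 2: State-dependent damping.** Choose $\varepsilon\ge0$ and $C>1+\varepsilon$, and put $M_j=C+(C-1-\varepsilon)j$.

- **Phase 1.** Set $D_0=\mathcal X\setminus\{0\}$. The policy $\pi_0$ is irrelevant.
- **Phase 2.** While $D_j\ne\emptyset$, evaluate $V_j$ and put $\mathcal Q_j(x,u)=\ell(x,u)+\sup_{y\in F(x,u)}V_j(y)$. Choose $\pi_{j+1}$ so that

$$G_j(x):=\mathcal Q_j(x,\pi_{j+1}(x))\le(TV_j)(x)+\varepsilon\sigma(x).\tag{15}$$

  Outside $D_j$, keep the old input if it is better, so that $G_j\le V_j$ there. Then set

$$D_{j+1}=\{x\in D_j:\ G_j(x)>M_j\sigma(x)\}.\tag{16}$$

- **Phase 3.** Proceed as in Algorithm 1.

For $\Lambda\in(0,\infty]$, let $\kappa_\Lambda\in[1,\infty]$ be the least constant such that $V^*(x)\le\kappa_\Lambda\sigma(x)$ whenever $0<\sigma(x)\le\Lambda$. Thus $\kappa_\infty=\kappa$.

**Theorem 4.** The iterates of Algorithm 2, up to the end of Phase 2, have the following properties.

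1) $V_j\le CV^*$.

2) Suppose that $j>C(\kappa_\Lambda-1)/(C-1-\varepsilon)$ and $V^*(x(0))\le\Lambda/C$. Then every trajectory of (1) under $\pi_j$ has cost at most $CV^*(x(0))$, and

$$\sigma(x(k))\le C\kappa_\Lambda\Big(1-\frac1{C\kappa_\Lambda}\Big)^k\sigma(x(0)).$$

3) Phase 2 ends if and only if $\kappa<\infty$. It then returns a stabilizing policy after at most

$$\Big\lfloor\frac{C(\kappa-1)}{C-1-\varepsilon}\Big\rfloor+1\tag{17}$$

iterations, and Lemma 3 applies with $e=C-1$.

*Proof.* Put $J_k=T^k0$. We prove by induction that

$$V_j\le M_j\sigma,\qquad V_j\le CJ_{j+1}.\tag{18}$$

Both hold for $V_0=C\sigma$. Assume them at step $j$, and put $W=\min\{M_j\sigma,G_j\}$.

We have $W\le V_j$. On $D_j$ this follows from (14), and elsewhere it follows from $G_j\le V_j$. By (16) and the first inequality in (18), $W=M_j\sigma$ on $D_{j+1}$ and $W=G_j$ outside $D_{j+1}$. Hence, for $x\notin D_{j+1}$ and $y\in F(x,\pi_{j+1}(x))$,

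$$\ell_{\pi_{j+1}}(x)+W(y)\le G_j(x)=W(x).$$

Since $M_{j+1}\ge M_j$, the function $(M_{j+1}/M_j)W$ satisfies the comparison inequality of Lemma 1 for the next artificial system. Therefore

$$V_{j+1}\le\frac{M_{j+1}}{M_j}W\le M_{j+1}\sigma.$$

Using both bounds in the definition of $W$, and then (15) and (7), we also get

$$\frac{M_{j+1}}{M_j}W=W+\frac{C-1-\varepsilon}{M_j}W\le TV_j+(C-1)\sigma\le T(CJ_{j+1})+(C-1)\sigma\le CJ_{j+2}.$$

This proves (18), and hence statement 1).

The condition on $j$ in statement 2) means that $M_j>C\kappa_\Lambda$. Every $x\in D_j$ satisfies $M_j\sigma(x)\le CV^*(x)$, so $D_j$ contains no state with $\sigma(x)\le\Lambda$. Since $V_j\ge\sigma$, the set $S=\{V_j\le\Lambda\}$ is disjoint from $D_j$. By statement 1), it contains $x(0)$. For $x\in S$ and $y\in F(x,\pi_j(x))$,

$$V_j(y)\le V_j(x)-\ell_{\pi_j}(x)\le\Big(1-\frac1{C\kappa_\Lambda}\Big)V_j(x).$$

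Thus $S$ is invariant. Summing the first inequality and iterating the second proves statement 2).

For $\Lambda=\infty$, the same argument shows that $D_j$ is empty by the index (17). Conversely, if $D_j=\emptyset$, then $V^{\pi_j}=V_j\le M_j\sigma$. Hence $\pi_j$ is stabilizing and $\kappa<\infty$. $\Box$

**Remark 4.** With $C=3$ and $\varepsilon=1/2$, at most $2\kappa-1$ iterations give a stabilizing policy of cost at most $3V^*$. This choice needs neither knowledge of $\kappa$ nor attainment of any infimum. For fixed $\kappa$ and $\varepsilon$, the bound (17) equals $\lfloor\kappa\rfloor$ for all sufficiently large $C$.

## V. Off-Policy $\mathcal Q$-Learning from One Batch of Data

Let an unknown plant $x(k+1)=f(x(k),u(k))$ belong to a known class of maps that vanish at $(0,0)$. Given one batch of transitions, let $\mathcal M$ be the set of maps in the class that are consistent with it. Consistency may allow a known noise bound, provided that $f\in\mathcal M$. Put

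$$F_{\mathcal M}(x,u)=\{g(x,u):g\in\mathcal M\}.$$

With $F=F_{\mathcal M}$, the evaluation (8) amounts to finding the least nonnegative solution of

$$\mathcal Q_j(x,u)=\ell(x,u)+s_j\sup_{y\in F_{\mathcal M}(x,u)}\mathcal Q_j(y,\pi_j(y)).$$

For Algorithm 2, take $s_j=1$ and replace $\mathcal Q_j(y,\pi_j(y))$ by $M_j\sigma(y)$ when $y\in D_j$. Neither algorithm needs further experiments.

For exact data in Euclidean spaces, let the columns of $X_-$, $U_-$ and $X_+$ be the recorded states, inputs and successors.

**Corollary 1.**

1) Run Algorithm 2 with $F=F_{\mathcal M}$, or run Algorithm 1 if $\rho(\pi_0)<\infty$ for this inclusion. Phase 2 ends if and only if some causal controller has worst-case cost at most a multiple of $\sigma$ on the inclusion. The returned policy stabilizes every plant in $\mathcal M$.

2) Suppose that $f=\Theta\varphi(x,u)$ with known features $\varphi$, and that the data are exact. If the matrix $\Phi$ of recorded features has full row rank, then Theorems 1–4 hold with the optimal cost and constants of the plant itself.

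3) Suppose that the plant is linear, the cost is quadratic as in Section II-B, the data are exact, and $X_-$ has full row rank. For $x\ne0$, take $\mathcal U(x)=\{U_-v:X_-v=x\}$. Start Algorithm 1 from $\pi_0(x)=U_-X_-^\dagger x$, with exact minimization and $\sigma$ as in Remark 2. Its policies are linear. Phase 2 ends if and only if $X_-$ has a right inverse $G$ with $\rho(X_+G)<1$.

*Proof.* For 1), such a controller forces $\kappa<\infty$ by the observation after (5). Theorems 2 and 4 give termination and the converse. Every trajectory of a plant in $\mathcal M$ is a trajectory of the inclusion.

For 2), consistency forces $\Theta=X_+\Phi^\dagger$, so $F_{\mathcal M}=\{f\}$.

For 3), the successor of $(X_-v,U_-v)$ is $X_+v$ in every consistent model. Each improvement minimizes a positive definite quadratic form under linear constraints, so it gives a linear policy. If the stated $G$ exists, then $x\mapsto U_-Gx$ is an allowed stabilizing policy, and $\kappa<\infty$. Conversely, the returned policy has the form $x\mapsto U_-Gx$ with $X_-G=I$. Its closed-loop matrix $X_+G$ is stable. $\Box$

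**Remark 5.** By [21, Theorem 16], the condition in 3) holds exactly when one gain stabilizes every linear system consistent with the data. With $n$ states and $m$ inputs, it can hold for $n$ samples. The rank condition in [1] requires at least $(n+m)(n+m+1)/2$. In 1), the inclusion lets the model change with time, so its condition can be stronger than stabilizing each fixed model.

## VI. Examples and Lower Bounds

### A. A Plant with Superexponential Growth

Let $x(k+1)=x(k)^3+u(k)$, with $\ell=x^2+u^2$ and $\sigma=x^2$. Every policy has $V_s^\pi(x)\ge sx^6/(1+s)$, so no scalar coefficient gives $\|V_s^\pi\|<\infty$.

The input $u=-x^3$ shows that $V^*(x)\le x^2+x^6$ and $\kappa_\Lambda\le1+\Lambda^2$. Take $C=3$ and $\varepsilon=1/2$ in Algorithm 2. By Theorem 4, every $\pi_j$ with $j>2\Lambda^2$ gives exponential convergence from all states with $x^2+x^6\le\Lambda/3$.

### B. Limits of Scalar Damping

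The remaining examples are *graph systems*. Take a finite or countable directed graph in which each edge has a cost $w\ge1$ and a multiplier $\mu\ge0$. Assign a distinct unit vector $e_\nu\in\mathbb R^2$ to each node $\nu$. The state set is the union of the corresponding rays, and $\sigma(x)=|x|^2$. At $te_\nu$ with $t>0$, an input is an edge $\nu\to\nu'$. It costs $wt^2$ and leads to $\sqrt\mu\,te_{\nu'}$.

These systems are deterministic and positively homogeneous. From now on minimization is exact, and ties are broken in the same way along each ray. We write $V(\nu)$ for $V(e_\nu)$.

**Theorem 5.** For every $\bar\kappa\ge18$ and $\gamma_0\in(0,1/4]$, there are a finite graph system with $\kappa\le\bar\kappa$ and an initial policy with $V_0\le2\sigma$ that have the following property. For any nondecreasing sequence $s_j$ from $s_0=\gamma_0^2$ that keeps the values finite, a stabilizing $\pi_j$ must satisfy

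$$j\ge\frac{\bar\kappa}{36}\ln\frac{\bar\kappa}{9\gamma_0}.$$

*Proof.* See Appendix A. $\Box$

Thus (12) has the optimal order for $c=2$, even against schedules chosen with full knowledge of the system.

Next consider rules of the form

$$s_{j+1}=s_j\Big(1+\frac{a_j}{p_j-1}\Big),\qquad a\le a_j<1,\tag{19}$$

where $a>0$ is fixed and $a_j$ is a function of $s_0,p_0,\ldots,s_j,p_j$. The simulations in [1] take a fixed fraction $\bar a$ of the permitted increase of $\gamma_j$. On the range in Remark 1, this gives (19) with $\bar a^2\le a_j\le\bar a$.

**Theorem 6.** For every rule (19) and every $s_0\in(0,1)$, there are a countable graph system with $\ell=\sigma$ and $\kappa<\infty$, and an initial policy with $p_0<\infty$, such that $\sup_js_j<1$ and no $\pi_j$ is stabilizing.

*Proof.* See Appendix B. $\Box$

### C. Comparison with Value Iteration and Other Local Schemes

Consider a scheme in which $V_j$ is finite and is the least nonnegative solution of

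$$V_j(x)=g_j(x)+d_j(x)\sup_{y\in F(x,\pi_j(x))}V_j(y),\qquad g_j,d_j\ge0,$$

and $\pi_{j+1}$ attains $T_{s_j}V_j$ for some scalar $s_j$. Call the scheme *local* if $g_j/\sigma$ and $d_j$ at a nonzero state are determined by the values at that state of

$$\ell_{\pi_j}/\sigma,\qquad V_i/\sigma,\qquad (T_{s_i}V_i)/\sigma\qquad(i<j).$$

The determining rule is common to all states, but it may depend on $j$ and on the whole system. Algorithms 1 and 2 are local. So are VI and hybrid iteration when started from a multiple of $\sigma$.

**Theorem 7.** Let $\bar\kappa>1$.

1) There are a finite graph system with $\kappa\le\bar\kappa$ and an initial policy for which every local scheme needs at least $\lceil\bar\kappa\rceil-1$ iterations to find a stabilizing policy.

2) There is a finite graph system with $\kappa\le\bar\kappa$ for which the policy greedy for $J_k=T^k0$ is not stabilizing whenever $1\le k\le(\bar\kappa-1)\ln\bar\kappa$.

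*Proof.* For 1), take nodes $1,\ldots,n$ with $n=\lceil\bar\kappa\rceil-1$. Each has a loop of cost and multiplier one. Each node $\nu\ge2$ also has an edge to $\nu-1$ with cost $\bar\kappa/n>1$ and multiplier one. Node $1$ has an edge of that cost with multiplier zero. Following these edges shows that $\kappa\le\bar\kappa$. Let $\pi_0$ use the unit loops.

We claim that at all nodes $\nu>j$, the policy $\pi_j$ uses the unit loop and $V_j$ has one common value. Locality gives this for $j=0$. Suppose that it holds up to $j$. At a node $\nu>j+1$, both successors have the common value of $V_i$ for each $i\le j$. Hence the loop is the unique minimizer, and all these nodes have the same history. They receive the same $g_{j+1}$ and $d_{j+1}$, so they have the same value $V_{j+1}$. The claim follows. In particular, node $n$ keeps its unit loop for $j<n$.

For 2), we use a delayed final cost, in the spirit of the worst-case examples in [17]. Put $\lambda=1-1/\bar\kappa$. Node $b_0$ has one edge, with cost $\bar\kappa$ and multiplier zero. For $i\ge1$, node $b_i$ has one edge to $b_{i-1}$, with cost one and multiplier $\lambda$. For each $k$ in the stated range, add a node $z_k$. It has a loop of cost and multiplier one, and an edge to $b_{k-1}$ of cost one and multiplier $\lambda$. Only finitely many $b_i$ are needed. Since $1+\lambda\bar\kappa=\bar\kappa$, we have $\kappa\le\bar\kappa$.

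Now $J_k(b_{k-1})=\bar\kappa$ and $J_{k-1}(b_{k-1})=\bar\kappa(1-\lambda^{k-1})$. Also $\lambda^k>e^{-k/(\bar\kappa-1)}\ge1/\bar\kappa$. Thus

$$J_k(z_k)\le\bar\kappa(1-\lambda^k)<\bar\kappa-1.$$

At $z_k$, the loop has one-step value $1+J_k(z_k)<\bar\kappa$, while the other edge has value $\bar\kappa$. The greedy policy therefore uses the loop. $\Box$

**Remark 6.** For noninteger $\bar\kappa$, Remark 4 and Theorem 7 show that the optimal worst-case count for local schemes is exactly $\lfloor\bar\kappa\rfloor$. The lower bounds in this section concern the class of Assumption 1. They do not exclude faster methods for linear or smooth systems.

## VII. Conclusion

Damping PI extends from linear systems to nonlinear difference inclusions. From a policy of at most exponential growth, the logistic update finds a stabilizing policy whenever one exists. For $\gamma_0\le1/4$ and $V_0\le2V^*$, its worst-case order $\kappa\log(\kappa/\gamma_0)$ is optimal among nondecreasing scalar schedules. State-dependent damping removes the growth condition and the logarithm. We have counted policy evaluations and improvements; the arithmetic cost of representing the value functions for a given nonlinear plant is a separate question.

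## Appendix A: Proof of Theorem 5

Put $b=\bar\kappa/9\ge2$ and $\beta=-\ln(1-1/b)$. Then $1/b\le\beta\le2/b$ and $\beta\le\ln2$. Define

$$m=\Big\lfloor\frac1\beta\ln\frac1{2s_0}\Big\rfloor,\qquad L_l=e^{l\beta},\qquad k_l=\Big\lfloor\frac1{l\beta}\Big\rfloor\qquad(1\le l\le m).$$

The graph has $m$ separate chains. Chain $l$ has nodes $0,\ldots,k_l$ and the following edges.

- Every node has a *stay* loop, with cost $1$ and multiplier $L_l$.
- Every node $i\ge1$ has an edge to $i-1$, with cost $2$ and multiplier $L_l$.
- Node $0$ has an edge with cost $b$ and multiplier $0$.

Since $L_l^{k_l}\le e$ and $k_l\le b$, descending a chain and leaving it costs at most $e(2k_l+b)\le9b$. Hence $\kappa\le\bar\kappa$. Let $\pi_0$ stay everywhere. Since $s_0L_l\le1/2$, we have $V_0\le2\sigma$.

Fix a chain $l$. A node that stays under $\pi_j$ has value $1/(1-s_jL_l)$, and finiteness requires $s_j<e^{-l\beta}$. Let $j_l$ be the first index with $s_j\ge e^{-(l+1)\beta}$, or $\infty$ if there is none. For $j<j_l$, this value is less than $b$. Thus node $0$ stays under every $\pi_j$ with $j\le j_l$.

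If nodes $i$ and $i-1$ both stay under $\pi_j$, their values agree. Staying is then strictly better at node $i$, so it also stays under $\pi_{j+1}$. By induction, node $i$ stays for all $j\le j_l+i$.

Suppose that $\pi_{j^*}$ is stabilizing. No node stays under it, so $j_l+k_l<j^*$ for every $l$. For each of the $k_l+1$ indices $j_l\le j\le j_l+k_l$, node $k_l$ stays. Hence

$$e^{-(l+1)\beta}\le s_j<e^{-l\beta}.$$

These intervals are disjoint for different $l$. Therefore

$$j^*\ge\sum_{l=1}^m(k_l+1)\ge\max\Big\{m,\frac{\ln(m+1)}\beta\Big\}.$$

Since $\gamma_0\le1/4$, we have $m\ge\beta^{-1}\ln(1/(4s_0))\ge\beta^{-1}\ln(1/\gamma_0)$ and $m+1\ge\beta^{-1}\ln8\ge b$. Averaging the two lower bounds gives

$$j^*\ge\frac1{2\beta}\ln\frac b{\gamma_0}\ge\frac b4\ln\frac b{\gamma_0}.\qquad\Box$$

## Appendix B: Proof of Theorem 6

The graph has a hub with a contracting loop. At every step another edge looks better than this loop. For large $j$, such an edge is supplied by a chain whose low cost has only just propagated to its first node. The next increase of $s_j$ makes that edge expensive again.

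**Parameters.** Put $\theta=1-a/2$ and

$$\beta=\tfrac14\inf_{j\ge0}\big(\max\{s_0,1-\theta^j\}\big)^{j+1}.$$

The terms are positive and tend to one, so $0<\beta<1/4$. Take $0<\lambda<1$ and $1<L\le(1+s_0)/(2s_0)$. Their final choice is made below.

Define $r_0=s_0L$ and

$$r_{j+1}=r_j+\tfrac12a_j(1-r_j).\tag{20}$$

Here $a_j$ is obtained from the given rule with the arguments $s_i=r_i/L$ and $p_i=(1+r_i)/(1-r_i)$ for $i\le j$. The sequence $r_j$ is increasing. Uniformly in $L$,

$$2^{-j-1}(1-s_0)\le1-r_j\le\theta^j,\qquad r_j\ge s_0,\qquad r_j^{j+1}\ge4\beta.\tag{21}$$

Let $n_t\ge1$ be the least integer with $r_t^{n_t}\le1/2$. Then $n_t$ is nondecreasing and $r_t^{n_t}>r_t/2$.

**The graph.** Every edge has cost one. The nodes are a hub $h$, nodes $b_k$ for $k\ge0$, and nodes $z_{t,i}$ for $0\le i\le t$.

| Edge | Multiplier |
|---|---|
| $b_0\to b_0$, and $b_k\to b_{k-1}$ for $k\ge2$ | $L$ |
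| $b_1\to b_0$ | $2L$ |
| $z_{t,0}\to b_{n_t}$ | $L/3$ |
| wait: $z_{t,i}\to b_0$ for $i\ge1$ | $(1-\beta)L$ |
| descend: $z_{t,i}\to z_{t,i-1}$ for $i\ge1$ | $L$ |
| $h\to z_{t,t}$ for $t\ge0$ | $L$ |
| $h\to h$ | $\lambda$ |
| exit: $\nu\to h$ for $\nu\ne h$ | $6L$ |

Exiting and then using the hub loop shows that $\kappa\le1+6L/(1-\lambda)<\infty$.

**Induction hypothesis.** We show that $s_j=r_j/L$ and that $\pi_j$ has the following form:

- no exit edge is used;
- a node $z_{t,i}$ with $i\ge1$ descends if $i\le j$ and waits otherwise;
- the hub moves to some $z_{t,t}$ with $t\le\max\{j-1,0\}$.

For $j=0$, this defines the initial policy. Assume it at step $j$, and put

$$r=r_j,\qquad v=(1-r)V_j,\qquad g_t=\frac{1+r^{n_t}}3\in\Big(\frac13,\frac23\Big).$$

In this normalization, an edge to $\nu$ with multiplier $\mu L$ has one-step value $1-r+r\mu\,v(\nu)$. Evaluating the policy gives

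$$v(b_0)=1,\qquad v(b_k)=1+r^k\ \ (k\ge1),\qquad v(z_{t,i})=\begin{cases}1-r^{i+1}(1-g_t),&i\le j,\\ 1-\beta r,&i>j.\end{cases}$$

If the hub currently moves to $z_{t,t}$, then $v(h)=1-r+r\,v(z_{t,t})$, which lies in $(1/3,1)$.

The largest value is $v(b_1)=1+r$. Thus $p_j=(1+r)/(1-r)$, and (19) reduces to (20). It remains to determine $\pi_{j+1}$.

**Nodes other than the hub.** An exit edge has one-step value $1-r+6r\,v(h)>1+r$, so it is never chosen.

Waiting has value $1-\beta r$. For $1\le i\le j+1$, descending has value $1-r^{i+1}(1-g_t)$. This is smaller, because $r^i(1-g_t)>4\beta/3$ by (21). For $i>j+1$, descending has value $1-\beta r^2$, which is larger. Hence these nodes have the required form under $\pi_{j+1}$.

**The hub.** The same estimate gives $v(z_{t,t})<1-\beta r$ for $t\le j$. Thus $\min_tv(z_{t,t})$ is attained, and only at indices $t\le j$. We claim that

$$\min_tv(z_{t,t})\le q\,v(h)\tag{22}$$

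for a constant $q<1$ that depends only on $a$ and $s_0$.

Let $z_{t,t}$ be the current successor of the hub. For $j\ge1$ we have $t\le j-1$. Also $r_j\ge1-\theta(1-r_{j-1})\ge r_{j-1}^\theta$, by (20) and concavity. Therefore

$$v(h)\ge g_t\ge\frac{1+r_j^{n_{j-1}}}3\ge\frac{1+(r_{j-1}/2)^\theta}3,\qquad v(z_{j,j})\le1-\frac{r_j^{j+1}}2.$$

By (21), the first bound tends to $(1+2^{-\theta})/3>1/2$ and the second tends to $1/2$, uniformly in $L$. This proves (22) for $j\ge j_0$, with $j_0$ and the constant depending only on $a$.

For $j<j_0$, the current successor satisfies

$$v(h)-v(z_{t,t})=(1-r)\big(1-v(z_{t,t})\big)\ge2^{-j_0}(1-s_0)\beta s_0.$$

Since $v(h)<1$, inequality (22) also holds for these indices after enlarging $q<1$.

Because $q$ does not depend on $L$ or $\lambda$, we may fix both at the outset so close to one that $qL<\lambda$. The hub loop has one-step value $1-r+r(\lambda/L)v(h)$. By (22), it is strictly worse than the best edge $h\to z_{t,t}$. This completes the induction.

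Every $\pi_j$ uses the loop at $b_0$, whose multiplier is $L>1$. Hence no $\pi_j$ is stabilizing. Finally, $s_j<1/L<1$ for all $j$. $\Box$
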